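\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark.} }

\title{Asymptotically Exact Bias and Variance of Ridge-Penalized Leveraging
with Convex Lipschitz Losses under Small Cross-Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Algorithmic leveraging fits a regression model to $r$ rows drawn at random
from an $n\times p$ data set. Ma, Mahoney and Yu described its bias and
variance, for least squares, by a first-order Taylor expansion. Such formulas
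miss terms of leading order when $r$ is a fixed multiple of $p$. The exact
theories available in that regime assume a random model for the rows, which an
analysis conditional on the data cannot do.

We determine the bias, the variance and the distribution of the fitted values
in this regime for a fixed data set with arbitrary responses, a ridge penalty,
and any convex Lipschitz loss. This includes least absolute deviations,
quantile, Huber, logistic and hinge losses. Squared loss is covered under a
bound on the residuals. The answer is given by three deterministic equations.
For shrinked leverage sampling, with $r/p$, the shrinkage and the penalty level
fixed, their error averaged over the rows is $O(\chi^c)$. Here $c>0$ is
universal, $\chi=p^{-1}\sum_{i,j}h_{ij}^4/(h_{ii}h_{jj})$, and $h_{ij}$ are the
entries of the hat matrix.

The underlying theorem applies to independent draws from any bounded
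distribution with a spectral bound on its second moment, provided that one
fourth moment of the inner product of two draws is small. It needs neither
approximately Gaussian marginals nor concentration of quadratic forms. We also
show that this fourth-moment condition is necessary for the conclusion to hold
for all Lipschitz losses.
\end{abstract}

\section{Introduction}
\label{sxn:intro}

When a regression problem has too many rows to be solved directly, one can
solve it on a random subset of them. In \emph{algorithmic leveraging}, the
subset is drawn with probabilities based on the statistical leverage
scores~\cite{DMM06}. The original guarantees for this method were worst-case
bounds. Ma, Mahoney and Yu~\cite{MMY} asked instead for the bias and variance of
the resulting estimator, both conditional on the data and not. They expanded
the least-squares estimator to first order in the sampling weights, obtained a
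sandwich formula for its variance, and were led to propose shrinked leverage
scores (SLEV). They left open when the remainder of the expansion can be
ignored.

The question matters most when the subsample size $r$ is a small multiple of
the number of predictors $p$, since the savings are then largest. In this
regime each sampled row moves its own fitted value by a non-negligible amount,
and the fitted values fluctuate on the scale of the residuals. High-dimensional
statistics has exact descriptions of these effects when the rows are Gaussian,
or are concentrated enough to behave similarly. Conditionally on the data,
however, the distribution of a sampled row is the data set itself. It is
discrete, it may be sparse or clustered, and the responses need follow no model.

In this paper, we show that an exact description holds nevertheless. The
relevant property of the design is measured by the off-diagonal entries of the
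hat matrix $H=(h_{ij})$ together with the diagonal ones, through the
\emph{cross-leverage index}
\begin{equation}
\label{eq:chi}
\chi=\frac1p\sum_{i,j=1}^n\frac{h_{ij}^4}{h_{ii}h_{jj}}\in[1/p,1].
\end{equation}
Consider SLEV with mixing weight $\alpha\in(0,1)$, $r\ge p$ draws, any convex
$1$-Lipschitz loss, and the penalty $\frac\lambda2|X\beta|^2$. We give
deterministic equations for a vector $\mu$ and a matrix $V$ such that, for every
design $X$ of full column rank and every response vector $y$, the subsample
estimator $\tilde\beta$ satisfies
\[
\frac1n\sum_{i=1}^n W_2^2\Big(x_i^T\tilde\beta,\;N(x_i^T\mu,\,x_i^TVx_i)\Big)
\le \frac{C\,(r/p)^C}{\alpha(1-\alpha)\lambda^2}\,\chi^c .
\]
Here $W_2$ is the Wasserstein distance, and $C,c>0$ are universal constants.
The same bound holds for the errors in the mean and in the covariance matrix.

Our main theoretical contribution, Theorem~\ref{thm:main}, is more general. It
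concerns ridge-penalized convex empirical risk minimization on $r$ independent
draws from an arbitrary distribution. After normalization it assumes bounded
covariates, a spectral bound on their second moment, and a Lipschitz or
quadratic-growth condition on the loss. Its error is a power of one fourth
moment $\kappa$, a weighted form of $\chi$. Theorem~\ref{thm:converse} shows that
$\kappa$ must be small if the conclusion is to hold even for least absolute
deviations. All our error bounds are averages over rows or contrasts, and all
of them require a positive penalty.

The proof starts, as in~\cite{MMY}, from derivatives with respect to the sampling
weights. We randomize a small fraction of the weights, which yields a
Poincar\'e inequality in terms of these derivatives. A fourth-order tensor
inequality then takes the place of concentration of the rows. Finally, a
Gaussian coupling shows that convexity makes the deterministic equations
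stable.

Section~\ref{sxn:background} gives notation and reviews related work.
Section~\ref{sxn:theory} states the results, and Section~\ref{sxn:conc} discusses
them. Appendix~\ref{sxn:toy} works through several toy examples, and
Appendix~\ref{sxn:proofs} contains the proofs.

\section{Background, Notation, and Related Work}
\label{sxn:background}

\subsection{Notation}

The design $X\in\R^{n\times p}$ has full column rank and nonzero rows $x_i^T$
(zero rows carry no information about $\beta$ and are discarded). Its hat matrix
is $H=X(X^TX)^{-1}X^T$, and $h_{ii}$ are the leverage scores. We write $|\cdot|$
for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the
spectral, Frobenius and trace norms. Inside a Wasserstein distance $W_k$, a
random variable stands for its law. The letters $C$ and $c$ denote positive
universal constants that may change from line to line.

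For a convex $f:\R\to\R$ and $q>0$, let $\psi_{f,q}(x)$ be the unique number $g$
with
\[
g\in\partial f(x-qg).
\]
This is the derivative of the Moreau envelope of $f$. It is nondecreasing and
Lipschitz in $x$, and $|\psi_{f,q}(x)|\le|g_0|$ for every
$g_0\in\partial f(x)$.

\subsection{Algorithmic Leveraging for Convex Losses}

Let $\ell(s,y)$ be convex in $s$, and write $\ell_i=\ell(\cdot,y_i)$. Fix
sampling probabilities $\pi_i>0$, weights $w_i>0$, and a penalty matrix
$\Lambda\succ0$. Draw $I_1,\dots,I_r$ independently from $\pi$ and compute
\begin{equation}
\label{eq:est}
\tilde\beta=\operatorname*{argmin}_{\beta\in\R^p}\;
\sum_{t=1}^r w_{I_t}\,\ell_{I_t}(x_{I_t}^T\beta)+\tfrac12\beta^T\Lambda\beta .
\end{equation}
The four schemes of~\cite{MMY} are the following.
\begin{itemize}
\item \textbf{UNIF}, \textbf{LEV} and \textbf{SLEV} use $w_i=1/(r\pi_i)$ and
$\pi_i=\alpha h_{ii}/p+(1-\alpha)/n$, with $\alpha=0$, $\alpha=1$ and
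$0<\alpha<1$, respectively.
\item \textbf{LEVUNW} uses $\pi_i=h_{ii}/p$ and constant weights.
\end{itemize}

\subsection{Additional Related Work}

Statistical analyses of leveraging after~\cite{MMY} include efficiency
bounds~\cite{RM16} and central limit theorems with a sandwich variance, for least
squares~\cite{Ma22}, logistic regression~\cite{WZM18} and quantile
regression~\cite{WM21}. The limit theorems take $p$ fixed or small relative to $r$.
For least squares on a fixed design, Niu et al.~\cite{Niu25,Niu26} identify
higher-order bias terms when $r$ is at least of order $p\log p$. The
unpenalized least-squares case of our equation~\eqref{eq:Q} appears in their
work. Exact limits with $r$ proportional to $p$ are known under distributional
models for the design~\cite{DL19,KMT24}.

Exact equations for convex $M$-estimators in the proportional regime were
derived by a leave-one-out argument in~\cite{EK13}. They were proved for Gaussian
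or concentrated designs in~\cite{DM16,EK18,SC19}. Universality
theorems~\cite{HL23,MS22,Dandi23} transfer such results to designs whose marginals
are close to those of a Gaussian or a Gaussian mixture. Equations for the mean
and covariance close in form to ours have been obtained under concentration or
factor-model hypotheses~\cite{Seddik21,ML25,YLTL26}. For a fixed data set,
Malzahn and Opper~\cite{MO03} derived equations of this kind heuristically, by
the replica method. We therefore make no claim to the form of the equations.
What is new, to our knowledge, is a proof for an arbitrary distribution under a
condition that is also necessary. Even for the spectrum of a sample covariance
matrix, the standard hypothesis is concentration of quadratic
forms~\cite{BZ08,Yaskov}. Example~2 in Appendix~\ref{sxn:toy} satisfies our
condition and violates that one.

\section{Bias and Variance Analysis in the Proportional Regime}
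\label{sxn:theory}

This section has three parts.
\begin{itemize}
\item Section~\ref{sxn:eqs} introduces the equations and shows that they
determine a mean and a covariance.
\item Section~\ref{sxn:main} states the main theorem and its converse.
\item Section~\ref{sxn:lev} specializes the theorem to leverage-based sampling,
conditionally and unconditionally on the responses.
\end{itemize}

\subsection{Self-Consistent Sandwich Equations}
\label{sxn:eqs}

The unknowns are $\mu\in\R^p$ and two $p\times p$ matrices $V\succeq0$ and
$Q\succ0$. For each row put
\[
G_i\sim N(x_i^T\mu,\;x_i^TVx_i),\qquad q_i=x_i^TQx_i,\qquad
\psi_i=\psi_{\ell_i,\,w_iq_i}.
\]
The equations are
\begin{subequations}
\label{eq:orig}
\begin{align}
0&=\Lambda\mu+\sum_i r\pi_iw_i\,\E[\psi_i(G_i)]\,x_i,\label{eq:mu}\\
Q^{-1}&=\Lambda+\sum_i r\pi_iw_i\,\E[\psi_i'(G_i)]\,x_ix_i^T,\label{eq:Q}\\
V&=Q\Big(\sum_i r\pi_iw_i^2\,\E[\psi_i(G_i)^2]\,x_ix_i^T\Big)Q.\label{eq:V}
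\end{align}
\end{subequations}

\rem Suppose that $w_i=1/(r\pi_i)$, and replace $\psi_i(G_i)$ by
$\ell_i'(x_i^T\mu)$ and $\psi_i'(G_i)$ by $\ell_i''(x_i^T\mu)$. Then $\mu$
becomes the full-data estimator, $Q$ its inverse Hessian, and \eqref{eq:V} the
first-order sandwich formula. The equations add two effects to this picture.
The number $q_i$ records the pull of a sampled row on its own fitted value, and
$G_i$ records the fluctuation caused by the other rows. By~\eqref{eq:mu}, the
center $\mu$ minimizes the full-data objective after each loss has been replaced
by a Gaussian smoothing of its Moreau envelope. This is the source of the bias.

\medskip
It is convenient to work in a normal form. A \emph{term} is a pair $(u,f)$ with
$u\in\R^p$, $0<|u|\le1$, and $f:\R\to\R$ convex. Given $r$ independent terms
from any distribution, let
\begin{equation}
\label{eq:normal}
\hat\theta=\operatorname*{argmin}_{\theta}\;
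\tfrac12|\theta|^2+\sum_{t=1}^r f_t(u_t^T\theta).
\end{equation}
Let $\nu$ be $r$ times the law of a term. With $G\sim N(u^T\mu,u^TVu)$ and
$\psi=\psi_{f,\,u^TQu}$, the equations read
\begin{equation}
\label{eq:state}
\begin{gathered}
\mu+\int\E[\psi(G)]\,u\,d\nu=0,\qquad Q^{-1}=I+\Omega,\qquad V=Q\Gamma Q,\\
\Omega=\int\E[\psi'(G)]\,uu^Td\nu,\qquad
\Gamma=\int\E[\psi(G)^2]\,uu^Td\nu .
\end{gathered}
\end{equation}
A solution is a triple for which these integrals exist and the equations hold.
To bring~\eqref{eq:est} to this form, choose
$L\ge\max_i w_i|\Lambda^{-1/2}x_i|$ and set
\begin{equation}
\label{eq:scale}
\theta=\frac{\Lambda^{1/2}\beta}{L},\qquad
u_i=\frac{w_i\Lambda^{-1/2}x_i}{L},\qquad
f_i(s)=\frac{w_i}{L^2}\,\ell_i\Big(\frac{L^2s}{w_i}\Big).
\end{equation}
If $\ell_i$ is $1$-Lipschitz, then so is $f_i$. A triple $(\mu,V,Q)$
solves~\eqref{eq:orig} exactly when
$(\Lambda^{1/2}\mu/L,\ \Lambda^{1/2}V\Lambda^{1/2}/L^2,\ \Lambda^{1/2}Q\Lambda^{1/2})$
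solves~\eqref{eq:state}.

The following lemma is proved in Section~\ref{sxn:pf-eq}.

\begin{lemma}
\label{lem:wellposed}
(a) If the losses $f$ are $1$-Lipschitz and have continuous, uniformly bounded
second derivatives, then~\eqref{eq:state} has a solution.

(b) Suppose that each loss $f$ is replaced by a convex $\tilde f$ with
$\sup|f-\tilde f|\le\eta$. Then any solutions of the two systems satisfy
$W_2^2\big(N(\mu,V),N(\tilde\mu,\tilde V)\big)\le2\eta r$.
\end{lemma}

\rem By (b), all solutions share the same $(\mu,V)$. For general $1$-Lipschitz
losses, mollify at scale $\eta$ and let $\eta\to0$. By (a) and (b), the pairs
$(\mu_\eta,V_\eta)$ converge. We call the limit the \emph{predicted pair}. It
always exists, and it agrees with any solution of the unmollified equations.

\subsection{The Main Theorem and Its Converse}
\label{sxn:main}

Let $u'$ be an independent copy of $u$. Fix $K\ge1$ with $r\,\E[uu^T]\preceq KI$,
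and define
\[
\kappa=r\,\E(u^Tu')^4+1/r .
\]
A \emph{test vector} is a random vector $a$, independent of the sample, with
$|a|\le1$ and $r\,\E[aa^T]\preceq KI$. A fresh copy of $u$ is one example. If
$r\le Kp$, a uniformly chosen member of any orthonormal basis is another. We
write $\E_a$ for the average over $a$ alone.

\begin{theorem}
\label{thm:main}
Assume one of the following.
\begin{itemize}
\item[(L)] Every loss is $1$-Lipschitz, and $(\mu,V)$ is the predicted pair.
\item[(G)] The triple $(\mu,V,Q)$ solves~\eqref{eq:state}, $\|V\|\le K$, and
$|g|\le K(1+|s-u^T\mu|)$ for every term, every $s$ and every $g\in\partial f(s)$.
\end{itemize}
There are universal constants $C,c>0$ such that the following hold with
$\varepsilon=CK^C\kappa^c$.
\begin{itemize}
\item[(i)] For every test vector,
$\E_a\,W_2^2\big(a^T\hat\theta,\,N(a^T\mu,a^TVa)\big)\le\varepsilon$, the laws
being taken for fixed $a$.
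\item[(ii)] $|\E\hat\theta-\mu|^2+\|\Var[\hat\theta]-V\|_1\le\varepsilon\,(r+p)$.
\item[(iii)] Let $\Phi(\theta)=\E_a\,\varphi(a^T\theta)$, where $\varphi$ is a
$1$-Lipschitz function drawn jointly with the test vector, and $\varphi(0)$ is
integrable. Then $\E|\Phi(\hat\theta)-\E\Phi(\xi)|\le\varepsilon$ for
$\xi\sim N(\mu,V)$.
\end{itemize}
\end{theorem}

The proof occupies Sections~\ref{sxn:pf-eq}--\ref{sxn:pf-main}.

\rem The number $\varepsilon$ involves no logarithm of the dimension and no
smoothness of the loss. Under (L), no relation between the responses and the
covariates is assumed. Part (iii) with $(a,\varphi)=(u,f)$ shows that the
full-data loss of a single subsample fit is close to a deterministic number.

\rem Suppose that $u=x/\sqrt p$ for an isotropic vector $x$ of length $\sqrt p$,
and that $r$ is of order $p$. Then $\kappa\to0$ as soon as
$\sup_{|a|=1}\E(a^Tx)^4=o(p)$. This supremum never exceeds $p$, whereas a
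sub-Gaussian hypothesis makes it $O(1)$.

\medskip
The next result, proved in Section~\ref{sxn:pf-conv}, holds for every
distribution of $u$.

\begin{theorem}
\label{thm:converse}
Let every loss be $f(s)=|s-y|$ with $y>r$, and let $a$ be a fresh copy of $u$.
Then
\[
\E_a\,\inf_{m,\sigma}W_2\big(a^T\hat\theta,N(m,\sigma^2)\big)
\ \ge\ c\,K^{-3/2}\big(\kappa-8K^2r^{-1/2}\big).
\]
\end{theorem}

\rem Consider a sequence of distributions of $u$ with $K$ bounded and
$r\to\infty$. By the two theorems, the left side of (i) tends to zero for all
$1$-Lipschitz losses and all test vectors if and only if $\kappa\to0$.

\subsection{Leverage-based Sampling Estimators}
\label{sxn:lev}

We first condition on the responses. Both corollaries are proved in
Section~\ref{sxn:pf-cor}.

\begin{corollary}
\label{cor:cond}
Let the losses $\ell_i$ be convex and $1$-Lipschitz, and let $r\ge p$ and
$\Lambda=\lambda X^TX$ with $\lambda>0$. Suppose that $w_i=1/(r\pi_i)$ and that
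$\pi_i\ge\max(\alpha h_{ii}/p,\ \alpha'/n)$ for some $\alpha,\alpha'>0$. Let
$(\mu,V)$ be the predicted pair of~\eqref{eq:orig}. Conditionally on $y$, each of
\[
\frac1n\sum_iW_2^2\big(x_i^T\tilde\beta,N(x_i^T\mu,x_i^TVx_i)\big),\quad
\frac1n\big|X(\E\tilde\beta-\mu)\big|^2,\quad
\frac1n\big\|X(\Var[\tilde\beta]-V)X^T\big\|_1
\]
is at most $C(r/p)^C\chi^c/(\alpha\alpha'\lambda^2)$.
\end{corollary}

\rem SLEV satisfies the hypothesis on every design, with $\alpha'=1-\alpha$.
It does so with smaller constants when the scores are only known to within a
constant factor. For LEV the bound deteriorates when some scores are very
small, and for UNIF when some are very large. Thus the shrinkage proposed
in~\cite{MMY} removes the dependence of the bound on the spread of the scores.
LEVUNW is covered by Theorem~\ref{thm:main} through~\eqref{eq:scale}.

\begin{corollary}
\label{cor:uncond}
Let $\ell$ be convex and $1$-Lipschitz in its first argument. Let $y_1,\dots,y_n$
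be independent, with arbitrary laws, and independent of the draws. Let the
expectations in~\eqref{eq:orig} also average over $y_i$, independently of $G_i$.
Then, in the normal form~\eqref{eq:scale}, Theorem~\ref{thm:main} holds for the
unconditional law of the estimator, with $\kappa$ replaced by
$\kappa+r\sum_i\pi_i^2$. For UNIF, LEV and SLEV, under the hypotheses of
Corollary~\ref{cor:cond}, its bounds hold unconditionally with this pair.
\end{corollary}

\section{Discussion and Conclusion}
\label{sxn:conc}

For ridge-penalized convex Lipschitz losses and designs with small
cross-leverage, the bias and variance of leveraging are determined by
deterministic equations even when $r$ is a fixed multiple of $p$. The leverage
scores tell us how to sample. The cross-leverage scores control how accurately
the outcome is described by these equations. The equations depend on the data
row by row, and the data need not resemble any Gaussian design.

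The results have three limitations. First, they need a penalty. The bound in
Corollary~\ref{cor:cond} allows $\lambda$ to vanish like a small power of $\chi$,
but the hypothesis cannot cover $\lambda=0$. Indeed, append a column supported
on one new row. This changes $\chi$ by at most $1/p$, yet for bounded $r/p$ the
row is missed with probability bounded away from zero, and the unpenalized
estimator is then not unique. Second, the bounds are averages, and they make
no statement about one preassigned contrast. Third, we have not optimized the
exponents, and we report no numerical study of the accuracy at moderate $p$.

\appendix

\section{Illustration on Toy Data}
\label{sxn:toy}

\begin{itemize}
\item \textbf{Example 1: Nearly orthogonal rows.} Since $\sum_{ij}h_{ij}^2=p$,
\[
\chi\le\max_{i\ne j}\frac{h_{ij}^2}{h_{ii}h_{jj}}+\frac1p\sum_ih_{ii}^2 .
\]
So $\chi$ is small if the whitened rows are nearly orthogonal and rows of large
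leverage carry a small share of the total leverage.

\item \textbf{Example 2: Many small blocks.} Let $X$ be block diagonal with $p/k$
blocks, each having the $2^k$ sign vectors as its rows. Then
$\chi=(3k-2)/k^2$, which tends to zero however slowly $k$ grows. A row has only
$k$ nonzero entries. Its squared projection on half of the blocks is either $0$
or $k$, so quadratic forms do not concentrate. The case $k=1$ is a one-way
layout, for which $\chi=1$ and the Gaussian description fails by
Theorem~\ref{thm:converse}.

\item \textbf{Example 3: Least squares.} For $\ell_i(s)=\frac12(s-y_i)^2$, put
$c_i=r\pi_iw_i/(1+w_iq_i)$. The equations become
$Q^{-1}=\Lambda+\sum_ic_ix_ix_i^T$, $\mu=Q\sum_ic_iy_ix_i$, and
\[
V=Q\Big(\sum_i\frac{c_i^2}{r\pi_i}\big[(y_i-x_i^T\mu)^2+x_i^TVx_i\big]x_ix_i^T\Big)Q .
\]
Take LEV with $\Lambda=\lambda X^TX$ and $\gamma=p/r<1$. Then
$Q=q(X^TX)^{-1}$, where $1/q=\lambda+1/(1+\gamma q)$. With $b=1-\lambda q$,
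\[
\mu=b\,\hat\beta_{ols},\qquad
\tr(XVX^T)=\frac{\gamma b^2}{1-\gamma b^2}\,|y-X\mu|^2 .
\]
As $\lambda\to0$ the factor tends to $p/(r-p)$, in place of the first-order
value $p/r$. Assume $y\ne X\mu$ and let
$\sigma^2=\max_i(y_i-x_i^T\mu)^2/(\lambda h_{ii})$. Use the normal form with
$\theta=\Lambda^{1/2}\beta/\sigma$ and unit vectors $u_i$. In it,
$f_i''=\gamma/\lambda$, $|f_i'|\le\gamma$ at the center, and
$\|V\|\le\lambda^2\gamma/(1-\gamma)$. So (G) holds with $K$ depending only on
$\gamma$ and $\lambda$, and $\kappa=\chi/\gamma+1/r$.

\item \textbf{Example 4: Scalar equations.} Suppose that all leverage scores are
equal, that $\Lambda=\lambda X^TX$, and that the $y_i$ are i.i.d.\ and symmetric.
Let $\ell(s,y)=\rho(s-y)$, with $\rho$ even and as in
Lemma~\ref{lem:wellposed}(a). For LEV, the map in the proof of that lemma
preserves the triples with $\mu=0$ and $V,Q$ proportional to $(X^TX)^{-1}$. The
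unconditional equations therefore reduce to
\[
t\,\big(\lambda+\E\psi_{\rho,t}'(\sqrt vZ-y)\big)=p/r,\qquad
t^2\,\E\psi_{\rho,t}(\sqrt vZ-y)^2=vp/r ,
\]
where $Z\sim N(0,1)$, $t=w_iq_i$ and $v=x_i^TVx_i$. These are the equations known
for Gaussian designs~\cite{EK13,EK18}. Here they apply to every fixed design with
equal leverage scores and small $\chi$.
\end{itemize}

\section{Proofs of the Main Results}
\label{sxn:proofs}

We use the following consequences of the definitions without further comment.
For a scalar function $z$ and a vector function $\mathbf z$ of the term, a fixed
vector $x$ and a fixed matrix $B$,
\begin{gather*}
\Big|\int zu\,d\nu\Big|^2\le K\!\int z^2d\nu,\qquad
\Big\|\int u\mathbf z^Td\nu\Big\|_F^2\le K\!\int|\mathbf z|^2d\nu,\qquad
\Big\|\int z\,uu^Td\nu\Big\|_1\le\int|z|\,d\nu,\\
\E_a(a^Tx)^2\le\frac Kr|x|^2,\qquad \E_a|Ba|^2\le\frac Kr\|B\|_F^2 .
\end{gather*}
Adding two subgradient inequalities shows that
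\begin{equation}
\label{eq:mono}
(g-\tilde g)(s-\tilde s)\ge-2\sup|f-\tilde f|\qquad
\text{for }g\in\partial f(s),\ \tilde g\in\partial\tilde f(\tilde s).
\end{equation}
Similarly, the minimizers $\theta,\tilde\theta$ of two $1$-strongly convex
functions $F,\tilde F$ satisfy
\begin{equation}
\label{eq:pert}
|\theta-\tilde\theta|^2\le(F-\tilde F)(\tilde\theta)-(F-\tilde F)(\theta).
\end{equation}

\subsection{Stability of the Equations, and Proof of Lemma~\ref{lem:wellposed}}
\label{sxn:pf-eq}

Suppose that each term carries two losses, $f$ and $\tilde f$. Let $(\mu,V,Q)$
solve~\eqref{eq:state} for $f$. Let $(\tilde\mu,\tilde V,\tilde Q)$ be any triple
for which the integrals in~\eqref{eq:state} exist for $\tilde f$, and mark the
associated quantities with a tilde. Its \emph{defects} are
\[
e=\tilde\mu+\int\E[\tilde\psi(\tilde G)]u\,d\nu,\qquad
\Xi_1=\tilde Q^{-1}-I-\tilde\Omega,\qquad
\Xi_2=\tilde V-\tilde Q\tilde\Gamma\tilde Q .
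\]
The coupling in the next lemma is a matrix analogue of the fixed-point equation
for the overlap in~\cite{Bol14}.

\begin{lemma}
\label{lem:compare}
There are jointly Gaussian $\xi\sim N(\mu,V)$ and
$\tilde\xi\sim N(\tilde\mu,\tilde V)$ with the following property. Put $G=u^T\xi$,
$q=u^TQu$, $g=\psi(G)$ and $s=G-qg$, and define $\tilde G,\tilde q,\tilde g,\tilde s$
likewise. Then $D^2=\E|\xi-\tilde\xi|^2$ satisfies
\begin{multline*}
D^2+\int\E[(g-\tilde g)(s-\tilde s)]\,d\nu\le D|e|+2(\|V\|+\|\tilde V\|)\|\Xi_1\|_1\\
+\|\tilde Q^{-1}\|\,\|\Xi_2\|_1
+(1+\|\tilde Q^{-1}\|)\big(\tr\Gamma\cdot\|\Xi_2\|_1\big)^{1/2}.
\end{multline*}
\end{lemma}

\begin{proof}
For a matrix $O$ with $\|O\|\le1$, couple $\xi$ and $\tilde\xi$ with
cross-covariance $S=V^{1/2}O\tilde V^{1/2}$. Put
\[
V'=\tilde Q\tilde\Gamma\tilde Q,\qquad
S'=Q\Big(\int\E[g\tilde g]\,uu^Td\nu\Big)\tilde Q .
\]
The block matrix with diagonal blocks $V,V'$ and off-diagonal block $S'$ is the
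Gram matrix of $(gQu,\tilde g\tilde Qu)$, so it is positive semidefinite. Hence
$S'=V^{1/2}O'V'^{1/2}$, where $O'=(V^{1/2})^{\dagger}S'(V'^{1/2})^{\dagger}$ has
norm at most one. The map $O\mapsto O'$ is continuous, because $V$ and $V'$ do not
depend on $O$. By Brouwer's theorem we may take $O'=O$, and then
\[
S'-S=V^{1/2}O\,(V'^{1/2}-\tilde V^{1/2}).
\]
Write $P=Q^{-1}$ and $\tilde P=\tilde Q^{-1}$. Gaussian integration by parts and
the equation for the mean give
\[
\int\E[(g-\tilde g)(G-\tilde G)]d\nu
=-|\mu-\tilde\mu|^2-(\mu-\tilde\mu)^Te+\tr\Omega(V-S)+\tr\tilde\Omega(\tilde V-S).
\]
The definitions of $V$, $V'$ and $S'$ give
\[
\int\E[(g-\tilde g)(qg-\tilde q\tilde g)]d\nu=\tr P(V-S')+\tr\tilde P(V'-S').
\]
Subtract, and use $\Omega=P-I$, $\tilde\Omega=\tilde P-I-\Xi_1$ and
$D^2=|\mu-\tilde\mu|^2+\tr(V+\tilde V-2S)$. The left side of the lemma equals
\[
-(\mu-\tilde\mu)^Te-\tr\Xi_1(\tilde V-S)+\tr\tilde P\,\Xi_2+\tr(P+\tilde P)(S'-S).
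\]
The Powers--St\o rmer inequality~\cite{PS70} states that
$\|V'^{1/2}-\tilde V^{1/2}\|_F^2\le\|V'-\tilde V\|_1=\|\Xi_2\|_1$. Also
$\|PV^{1/2}\|_F^2=\tr\Gamma$, and $\|V^{1/2}\|_F^2\le\tr\Gamma$ since $Q\preceq I$.
These facts bound the last term. The other three are bounded directly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wellposed}]
For (b), the defects vanish, $g\in\partial f(s)$ and
$\tilde g\in\partial\tilde f(\tilde s)$. So Lemma~\ref{lem:compare}
and~\eqref{eq:mono} give $D^2\le2\eta r$. For (a), let $f''\le B$. Then
\begin{equation}
\label{eq:psiprime}
\psi_{f,q}'(x)=\frac{f''(s)}{1+qf''(s)},\qquad s=x-q\,\psi_{f,q}(x),
\end{equation}
is continuous in $(x,q)$ and lies in $[0,B]$. Consider the map that sends
$(\mu,V,Q)$ to $\big(-\int\E[\psi(G)]u\,d\nu,\ Q\Gamma Q,\ (I+\Omega)^{-1}\big)$.
It is continuous, and it preserves the compact convex set on which
$|\mu|^2\le Kr$, $0\preceq V\preceq KI$ and $(1+BK)^{-1}I\preceq Q\preceq I$. By
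Brouwer's theorem it has a fixed point.
\end{proof}

\subsection{Three Estimates for the Sample}

The spectral norm of the sampled matrix need not be bounded. Parts (a) and (b)
below take the place of such a bound. The factorization in (b) is a standard
device; see~\cite{Tropp09}.

\begin{lemma}
\label{lem:sample}
Let $U$ have $m\le r$ independent rows $u_t^T$.
\begin{itemize}
\item[(a)] $\E\tr(U^TU)^k\le7\,k!\,K^{k-1}r$ for every integer $k\ge1$.
\item[(b)] There are $d_t\ge0$, depending only on $U$, such that
$\E\sum_td_t\le CKr$ and $|U^Tz|^2\le\sum_td_tz_t^2$ for all $z\in\R^m$.
\item[(c)] For every finite measure $\rho$ on the unit ball and every $B$ with
$\|B\|\le1$,
\[
\iint(a^TBu)^4\,d\rho(a)\,d\nu\le\Big(r\kappa\iint(a^Ta')^4\,d\rho\,d\rho\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Sigma=\E\,U^TU\preceq KI$. The matrix Chernoff bound on the moment
generating function~\cite{Tropp12} states that
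$\E\tr\exp(zU^TU)\le\tr\exp((e^z-1)\Sigma)$. With $z=1/K$ it gives
\[
\E\tr\big(e^{U^TU/K}-I\big)\le\tr\big(e^{2\Sigma/K}-I\big)\le7\tr\Sigma/K\le7r/K .
\]
Now use $x^k\le k!\,(e^x-1)$ for $x\ge0$.

(b) For $A\succeq0$, semidefinite duality and Nesterov's theorem~\cite{Nes98} give
\[
\min\Big\{\sum_td_t:\ \diag(d)\succeq A\Big\}
\le\frac\pi2\max_{z\in\{\pm1\}^m}z^TAz .
\]
For $A=UU^T$ the maximum equals $\sup_{|x|=1}(\sum_t|u_t^Tx|)^2$. For each unit
$x$, the mean of $\sum_t|u_t^Tx|$ is at most $\sqrt{Kr}$. By symmetrization and the
contraction principle~\cite[Lemma~6.3, Theorem~4.12]{LT91}, the largest deviation
from the mean has second moment at most $16\,\E|\sum_t\pm u_t|^2\le16r$, the
signs being independent and uniform.

(c) The left side is
$\langle\int a^{\otimes4}d\rho,\ B^{\otimes4}\int u^{\otimes4}d\nu\rangle$. Apply
Cauchy--Schwarz, noting that $\|B^{\otimes4}\|\le1$ and
$|\int u^{\otimes4}d\nu|^2=r^2\E(u^Tu')^4\le r\kappa$.
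\end{proof}

\subsection{Smooth Losses with Randomized Weights}
\label{sxn:pf-smooth}

Fix $M\ge K$. In this subsection every loss has the form $f=\tau b$. Here $b$ is
convex and $C^3$, with $|b'|,|b''|,|b'''|\le M$. The weight $\tau$ is independent
of $(u,b)$. It equals $1$ with probability $1-1/M$, and otherwise it is uniform on
$[0,1]$.

Put $\kappa_1=\kappa/(2K)$, so that $\kappa_1\le1$. A number is \emph{moderate} if
it is at most $CM^C$, and \emph{small} if it is at most $CM^C\kappa_1^c$. Both
$\kappa$ and $1/r$ are small. A random quantity is small if the expectation of its
norm, over all the randomness involved, is small. If it is also bounded by a
moderate constant, then each fixed power of it is small.

\begin{proposition}
\label{prop:smooth}
There is a triple $(\tilde\mu,\tilde V,\tilde Q)$ with the following properties.
We have $\tilde Q\preceq I$, the norms $\|\tilde Q^{-1}\|$ and $\|\tilde V\|$ are
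moderate, and $|e|^2/r$, $\|\Xi_1\|_1/r$ and $\|\Xi_2\|_1/r$ are small. If $\theta$
is the minimizer~\eqref{eq:normal} for $r-1$ or $r$ terms, then
$\E_aW_2^2\big(a^T\theta,N(a^T\tilde\mu,a^T\tilde Va)\big)$ is small for every test
vector.
\end{proposition}

\begin{proof}
\emph{Step 1: Adding one term.} This step follows the leave-one-out method
of~\cite{EK13}. Take a sample of $m<r$ terms. Let $\theta$ be its minimizer and
\[
R=\Big(I+\sum_{t\le m}f_t''(u_t^T\theta)u_tu_t^T\Big)^{-1}.
\]
Add an independent term $(v,f)$, and write $\theta^+$ and $R^+$ for the new
quantities. Strong convexity gives $|\theta^+-\theta|\le M$. Let
\[
z=URv,\qquad \iota=\max_t|z_t|,\qquad \vartheta^2=\sum_td_tz_t^2 .
\]
Then $\E\vartheta^2\le(K/r)\E\sum_td_t$ is moderate. Moreover
\begin{equation}
\label{eq:gram4}
\E\sum_{s,t}(u_s^Tu_t)^4\le r(1+\kappa).
\end{equation}
So Lemma~\ref{lem:sample}(c), with $\rho=\sum_t\delta_{u_t}$ and $B=R$, shows that
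$\E\iota^4\le\sqrt{\kappa(1+\kappa)}$ is small.

Let $g_0=\psi_{f,\,v^TRv}(v^T\theta)$. By Taylor's theorem, the gradient of the
enlarged objective at $\theta-g_0Rv$ is $U^T\zeta$ with $|\zeta_t|\le M^3z_t^2$.
Strong convexity and Lemma~\ref{lem:sample}(b) give
\begin{equation}
\label{eq:loo}
|\theta^+-\theta+g_0Rv|\le M^3\iota\vartheta,
\end{equation}
which is small. Hence $\delta=\max_{t\le m}|f_t''(u_t^T\theta^+)-f_t''(u_t^T\theta)|$
is small, and $\delta\le M$. Let $R'$ be the matrix $R$ with $\theta^+$ in place of
$\theta$. The resolvent identity and the Sherman--Morrison formula give
\begin{equation}
\label{eq:res}
|(R'-R)v|\le\delta\vartheta,\qquad
R^+v=\frac{R'v}{1+f''(v^T\theta^+)\,v^TR'v},\qquad
\|R^+-R\|_F\le1+\delta\|U^TU\|_F .
\end{equation}
Thus $|(R'-R)v|$ and $\|R^+-R\|_F/\sqrt r$ are small. For a test vector $a$,
exchangeability, \eqref{eq:res} and Lemma~\ref{lem:sample}(c) give
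\begin{equation}
\label{eq:deloc}
\E\sum_{t\le m+1}(a^TR^+u_t)^4\le r\,\E(a^TR'v)^4
\le8\sqrt{K\kappa}+8K\,\E|(R'-R)v|^4 ,
\end{equation}
which is small. This holds for every sample size up to $r$.

From now on $m=r-1$. Put $\tilde\mu=\E\theta$ and $\bar R=\E R$.

\medskip
\emph{Step 2: Concentration.} Let $Z$ be a function of the sample that is $C^1$ in
the weights and does not depend on $(u_t,b_t)$ when $\tau_t=0$. Write
$\partial_t=\partial/\partial\tau_t$. Then
\[
(Z-Z|_{\tau_t=0})^2\le\int_0^1(\partial_tZ)^2d\tau_t\le M\,\E_{\tau_t}(\partial_tZ)^2 .
\]
The Efron--Stein inequality~\cite[Theorem~3.1]{BLM13} bounds the variance by the
expected sum of the left sides. Therefore
\begin{equation}
\label{eq:poincare}
\Var[Z]\le M\,\E\sum_t(\partial_tZ)^2 .
\end{equation}
We apply this entrywise to vectors and matrices, using
$\partial_t\theta=-b_t'Ru_t$. Derivatives of the $t$-th loss are evaluated at
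$u_t^T\theta$.

(a) Let $Y=a^T(\theta-\tilde\mu)$. Then $\sum_t(\partial_tY)^2\le M^2|URa|^2$, and
$\E_a|URa|^4\le(K/r)\tr(U^TU)^2$. Applying~\eqref{eq:poincare} to $Y$ and to $Y^2$,
and using Cauchy--Schwarz, we find that $\E Y^4$ is moderate.

(b) Let $B$ be deterministic, with moderate norm. We claim that
$a^T(R-\bar R)Ba$ is small. Put $\zeta_t=(u_t^TRa)(u_t^TRBa)$ and
$J=\diag(f_t''')$. Differentiation gives
\[
\partial_t(a^TRBa)=-b_t''\zeta_t+b_t'\,(URU^TJ\zeta)_t .
\]
Let $N=\E_a\zeta\zeta^T$. Its trace is small, by Cauchy--Schwarz,
\eqref{eq:deloc}, and the moderate bound on $\E|URBa|^4$ obtained as in (a). For
any $x\in\R^m$,
\[
x^TNx\le\|B\|^2\,\E_a\Big|\sum_tx_tu_tu_t^TRa\Big|^2
\le\frac{K\|B\|^2}{r}\sum_{s,t}x_sx_t(u_s^Tu_t)^2 .
\]
So $r\,\E\tr N^2$ is moderate, by~\eqref{eq:gram4}. H\"older's inequality for
Schatten norms, with exponents $3$ and $3/2$, gives
\[
\E_a|URU^TJ\zeta|^2\le M^2\big(\tr(U^TU)^6\cdot\tr N\cdot\tr N^2\big)^{1/3}.
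\]
The expectation of the right side is small, by H\"older's inequality and
Lemma~\ref{lem:sample}(a). The claim follows from~\eqref{eq:poincare}.

(c) For a term $(v,f)$, let $\psi=\psi_{f,\,v^T\bar Rv}$. By~\eqref{eq:psiprime} and
implicit differentiation, $\psi_{f,q}(x)$ and $\psi_{f,q}'(x)$ are bounded and
Lipschitz in $(x,q)$, with moderate constants. Integrating over $(v,f)$, define
\[
\mathsf m=\int\psi(v^T\theta)v\,d\nu,\qquad
\mathsf A=\int\psi'(v^T\theta)vv^Td\nu,\qquad
\mathsf B=\int\psi(v^T\theta)^2vv^Td\nu ,
\]
and put $\Omega_0=\E\mathsf A$ and $\Gamma_0=\E\mathsf B$. The matrices $\mathsf A$
and $\mathsf B$ are positive semidefinite, with moderate norms. By
Cauchy--Schwarz,
\[
\sum_t\|\partial_t\mathsf A\|_F^2
\le CM^C\iint(v^Tv')^2\,|v^TRU^TURv'|\,d\nu\,d\nu
\le CM^C\sqrt{r\kappa}\;K\|U^TU\|_F ,
\]
and the same bound holds for $\mathsf B$. Hence $\|\mathsf A-\Omega_0\|_F^2/r$ and
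$\|\mathsf B-\Gamma_0\|_F^2/r$ are small.

(d) We have $\partial_t(\mathsf m-\Omega_0\theta)=-b_t'(\mathsf A-\Omega_0)Ru_t$.
The squared norms of these vectors sum to at most
$M^2\|\mathsf A-\Omega_0\|\,\|\mathsf A-\Omega_0\|_F\|U^TU\|_F$. Hence
$|\mathsf m-\E\mathsf m-\Omega_0(\theta-\tilde\mu)|^2/r$ is small.

\medskip
\emph{Step 3: The mean and the inverse Hessian.} Let $\Delta=\theta^+-\theta$ and
$g^+=f'(v^T\theta^+)$. By Step 2(b) with $a=v$ and $B=I$, we may replace $v^TRv$ by
$v^T\bar Rv$ at a small cost. Then \eqref{eq:psiprime}, \eqref{eq:loo}
and~\eqref{eq:res} show that
\begin{equation}
\label{eq:three}
\Delta+\psi(v^T\theta)Rv,\qquad g^+-\psi(v^T\theta),\qquad
f''(v^T\theta^+)R^+v-\psi'(v^T\theta)Rv
\end{equation}
are small. They are also bounded by moderate constants. The first-order
condition for $\theta^+$, the definition of $R^+$, and exchangeability give
\[
\E\theta^+=-\E\int g^+v\,d\nu,\qquad
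I=\E R^++\E\int f''(v^T\theta^+)\,vv^TR^+d\nu ,
\]
where the integrals are over the added term. By the first identity
and~\eqref{eq:three}, $|\tilde\mu+\E\mathsf m|^2/r$ is small. Together with
Step 2(d), this shows that
\begin{equation}
\label{eq:lin}
\frac1r\Big|\int g^+v\,d\nu+\tilde\mu-\Omega_0(\theta-\tilde\mu)\Big|^2
\quad\text{is small.}
\end{equation}
By the second identity, $\|I-\bar R-\E[\mathsf AR]\|_F^2/r$ is small, and
Step 2(c) lets us replace $\mathsf A$ by $\Omega_0$. Define
\[
\tilde Q=(I+\Omega_0)^{-1},\qquad\tilde V=\tilde Q\Gamma_0\tilde Q .
\]
Then $\|\bar R-\tilde Q\|_F^2/r$ is small, and the norm bounds in the proposition
hold.

\medskip
\emph{Step 4: Normality.} Let $|\phi|,|\phi'|,|\phi''|\le1$. For fixed $a$, the
first-order condition and exchangeability give
\begin{equation}
\label{eq:stein}
\E\big[\phi(Y+a^T\Delta)\,a^T\tilde Q\theta^+\big]
=-\E\int\phi(Y+a^T\Delta)\,g^+\,v^T\tilde Qa\,d\nu .
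\end{equation}
We write $\approx$ when a difference is bounded, uniformly in $\phi$, by a function
of $a$ with small mean. Since $|\Delta|\le M$ and $|\theta|^2\le M^2\sum_td_t$, the
left side is $\approx\E[\phi(Y)a^T\tilde Q\theta]$. On the right side, expand
$\phi$ around $Y$.

By~\eqref{eq:lin}, the zeroth-order term is
$\approx\E[\phi(Y)\,a^T\tilde Q(\tilde\mu-\Omega_0(\theta-\tilde\mu))]$.

For the first-order term, \eqref{eq:three} shows that
$x=g^+\Delta+\psi(v^T\theta)^2Rv$ is small. Also
$\E_a|a^Tx||v^T\tilde Qa|\le(K/r)|x|$. So this term is
$\approx\E[\phi'(Y)\,a^TR\,\mathsf B\tilde Qa]$. Replace $\mathsf B$ by $\Gamma_0$
using Step 2(c), then $R$ by $\bar R$ using Step 2(b), and then $\bar R$ by
$\tilde Q$ using Step 3. The term becomes $a^T\tilde Va\;\E\phi'(Y)$.

The remainder is at most $M\,\E\int(a^T\Delta)^2|v^T\tilde Qa|\,d\nu$. As in the
previous paragraph, we may replace $\Delta$ by $-\psi(v^T\theta)Rv$. By
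Cauchy--Schwarz and Lemma~\ref{lem:sample}(c),
\[
\E_a\int(a^TRv)^2|v^T\tilde Qa|\,d\nu\le(K\kappa)^{1/4}K^{1/2}.
\]
So the remainder is $\approx0$. Since $\tilde Q(I+\Omega_0)=I$, the
identity~\eqref{eq:stein} now reads
\[
\E[Y\phi(Y)]\approx\sigma^2\,\E\phi'(Y),\qquad\sigma^2=a^T\tilde Va .
\]
We conclude by Stein's method. Let the first three derivatives of $\varphi$ be
bounded by one, and let $Z\sim N(0,1)$. The function
$\phi(x)=-\int_0^1\E\varphi'(tx+\sqrt{1-t^2}\,\sigma Z)\,dt$ satisfies the bounds
above, and it solves $\sigma^2\phi'(x)-x\phi(x)=\varphi(x)-\E\varphi(\sigma Z)$.
Therefore $\delta_a=\sup_\varphi|\E\varphi(Y)-\E\varphi(\sigma Z)|$ is small.
Mollifying Lipschitz functions gives $W_1(Y,\sigma Z)\le C(\delta_a^{1/3}+\delta_a)$.
On the line $W_2^2\le W_1^{2/3}W_4^{4/3}$, so Step 2(a) shows that
$\E_aW_2^2(Y,\sigma Z)$ is small. The same follows for $\theta^+$, because
$\E_a(a^T\Delta)^2\le KM^2/r$.

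\medskip
\emph{Step 5: The defects.} Apply Step 4 with $a=v$. In $\E\psi(v^T\theta)$,
$\E\psi'(v^T\theta)$ and $\E\psi(v^T\theta)^2$, replace $v^T\theta$ by a
$N(v^T\tilde\mu,v^T\tilde Vv)$ variable, and replace $v^T\bar Rv$ by $v^T\tilde Qv$.
Each of the three changes by an amount that is moderately bounded, and small on
average over the term. Recall that $|\tilde\mu+\E\mathsf m|^2/r$ is small, that
$\Xi_1=\Omega_0-\tilde\Omega$, and that $\Xi_2=\tilde Q(\Gamma_0-\tilde\Gamma)\tilde Q$.
The bounds on the defects follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sxn:pf-main}

It suffices to treat (G). Indeed, under (L) the mollified losses have a
solution by Lemma~\ref{lem:wellposed}. It satisfies (G), because
$\Gamma\preceq KI$ and $Q\preceq I$. The constants do not depend on the
mollification scale, so~\eqref{eq:pert} lets us pass to the limit.

Fix $T\ge2K$. For each term let $s_0=u^T\mu$. Let $f_T$ agree with $f$ at $s_0$ and
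have the derivative of $f$ clipped to $[-T,T]$. Let $b$ be the convolution of $f_T$
with a standard even mollifier supported on $[-T^{-2},T^{-2}]$. Then
$|b-f_T|\le1/T$ and $|b'|\le T$. Section~\ref{sxn:pf-smooth} applies to
$\tilde f=\tau b$ with $M=CT^5\ge T^5$. Let $\theta$ and $\theta^+$ be the
minimizers for $\tilde f$ with $r-1$ and $r$ terms.

\medskip
\emph{Comparing the equations.} Apply Lemma~\ref{lem:compare} to the solution for
$f$ and the triple of Proposition~\ref{prop:smooth}. The clipped value of $g$ lies
in $\partial f_T(s)$, and $|s-\tilde s|\le|G-\tilde G|+|g|+T$. Using~\eqref{eq:mono}
when $\tau=1$, we get in all cases
\[
(g-\tilde g)(s-\tilde s)\ge-\frac2T-\Upsilon\,\big(|G-\tilde G|+|g|+T\big),\qquad
\Upsilon=|g|\mathbf 1_{|g|>T}+(|g|+T)\mathbf 1_{\tau<1}.
\]
By (G), $|g|\le K(1+|G-s_0|)$, so $\E g^4\le CK^6$ and $\tr\Gamma\le CK^3r$. Hence
$\Upsilon^2$ and $\Upsilon(|g|+T)$ have mean at most $CK^6/T^2$. Since
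$\int\E(G-\tilde G)^2d\nu\le KD^2$, it follows that
\[
\int\E[(g-\tilde g)(s-\tilde s)]\,d\nu\ge-D^2/4-CK^7r/T .
\]
Let $\varepsilon_T$ denote any bound of the form $CK^C/T+CT^C\kappa_1^c$. The lemma
now gives $D^2\le r\varepsilon_T$. By Proposition~\ref{prop:smooth} and the triangle
inequality,
\begin{equation}
\label{eq:close}
\E_aW_2^2\big(a^T\theta,N(a^T\mu,a^TVa)\big)\le\varepsilon_T ,
\end{equation}
and the same holds for $\theta^+$.

\medskip
\emph{Comparing the estimators.} The function $k=f-f_T$ is convex, and
\[
0\le k(s)\le\tfrac K2(|s-s_0|-t_0)_+^2,\qquad
t_0=T/K-1\ge\max\big(1,T/(2K)\big).
\]
Compute $\hat\theta$ and $\theta^+$ on the same terms, and write
$f-\tilde f=k+(f_T-b)+(1-\tau)b$. By~\eqref{eq:pert} and
Lemma~\ref{lem:sample}(b),
\[
|\hat\theta-\theta^+|^2\le\sum_tk_t(u_t^T\theta^+)+\frac{2r}T
+T\Big(\sum_{t:\tau_t<1}d_t\Big)^{1/2}|\hat\theta-\theta^+| .
\]
The weights are independent of $d$, so the sum in parentheses has mean at most
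$CKr/M$.

Let $(v,f)$ be the last term, and put $s=v^T\theta^+$. We claim that
$k(s)\le k(v^T\theta)$ almost surely. Suppose that $k(s)>0$ and, say, $s>s_0$. Then
$s>s_0+1$, $f_T'=T$ to the right of $s$, and $f_T'\ge-K$ to the right of $s_0$.
Hence $b'(s)\ge(T-K)/2>0$. Convexity of the objective with $r-1$ terms gives
$\tau b'(s)(s-v^T\theta)\le0$, so $v^T\theta\ge s$. The case $s<s_0$ is symmetric,
and the claim follows.

By exchangeability and~\eqref{eq:close} with $a=v$,
\[
\frac1r\E\sum_tk_t(u_t^T\theta^+)\le\E k(v^T\theta)
\le K\varepsilon_T+K\,\E(|G-s_0|-t_0)_+^2\le K\varepsilon_T+3K^3/t_0^2 .
\]
After enlarging the constants in $\varepsilon_T$, we obtain
$\E|\hat\theta-\theta^+|^2\le r\varepsilon_T$. So~\eqref{eq:close} also holds for
$\hat\theta$. Taking $T=2K\kappa_1^{-c'}$, for a small enough universal $c'>0$,
proves (i).

\medskip
\emph{Parts (ii) and (iii).} Let $e_1,\dots,e_p$ be an eigenbasis of
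$\Var[\hat\theta]-V$. Let $a$ be uniform on the vectors $\min(1,\sqrt{p/r})\,e_j$,
which is a test vector. Let $\hat\sigma_j^2=\Var[e_j^T\hat\theta]$ and
$\sigma_j^2=e_j^TVe_j\le K$. Part (i) gives
\[
|\E\hat\theta-\mu|^2+\sum_j(\hat\sigma_j-\sigma_j)^2\le\varepsilon\max(r,p).
\]
Since $\|\Var[\hat\theta]-V\|_1=\sum_j|\hat\sigma_j^2-\sigma_j^2|$, Cauchy--Schwarz
gives (ii), with new constants.

For (iii), we may assume that $\varphi$ is smooth. The function $\Phi$ is
$\sqrt{K/r}$-Lipschitz. So~\eqref{eq:poincare}, applied with $r$ terms, gives
$\Var[\Phi(\theta^+)]\le M^3(K/r)\,\E\|U^TU\|_F$, which is small. The difference
$\E\Phi(\theta^+)-\E\Phi(\xi)$ is controlled by~\eqref{eq:close}. Finally,
$\E|\Phi(\hat\theta)-\Phi(\theta^+)|\le\sqrt{K\varepsilon_T}$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{sxn:pf-conv}

At $\theta=\sum_tu_t$ we have $u_t^T\theta\le r<y$, so the gradient vanishes.
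Hence $\hat\theta=\sum_tu_t$. Fix $a$, and let $z=a^Tu$, so that $|z|\le1$ and
$r\E z^2\le K$. The fourth cumulant of $Y=a^T(\hat\theta-\E\hat\theta)$ is
\[
r\E(z-\E z)^4-3r\Var[z]^2
\ge r\E z^4-4r|\E z|\,\E|z|^3-3K^2/r
\ge r\E z^4-7K^2/\sqrt r .
\]
Its mean over $a$ is therefore at least $\kappa-8K^2/\sqrt r$. Rosenthal's
inequality gives $\E Y^6\le CK^3$. The normal law closest to $Y$ in $W_2$ is
centered and has variance at most $\Var[Y]\le K$. Let $\delta_a$ be its distance
from $Y$. By Cauchy--Schwarz under the optimal coupling, the fourth moments of the
two laws differ by at most $CK^{3/2}\delta_a$, and so do their squared variances.
The fourth cumulant of $Y$ is thus at most $CK^{3/2}\delta_a$. Averaging over $a$
finishes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:cond} and~\ref{cor:uncond}}
\label{sxn:pf-cor}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Necessarily $\alpha\le1$. Since $\pi_i^2\ge\alpha\alpha'h_{ii}/(np)$, we may take
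$L^2=np/(\alpha\alpha'\lambda r^2)$ in~\eqref{eq:scale}. Let $a_i=u_i/|u_i|$. Then
$a_i^Ta_j=h_{ij}/\sqrt{h_{ii}h_{jj}}$ and $\sum_ih_{ii}a_ia_i^T=I$. From
$w_i\le n/(\alpha'r)$ we get
\[
\pi_i|u_i|^4\le\pi_i|u_i|^2=\frac{w_ih_{ii}}{r\lambda L^2}\le\frac{h_{ii}}p .
\]
So we may take $K=r/p$, and $\kappa\le(r/p)\chi+1/r$. Cauchy--Schwarz applied to
$\sum_{ij}h_{ij}^2=p$ gives $\chi\ge1/p$, so $\kappa\le2(r/p)\chi$.

Let $a=a_i$ with probability $h_{ii}/p$. This is a test vector, and
$x_i^T\beta=L\sqrt{h_{ii}/\lambda}\;a_i^T\theta$. By Theorem~\ref{thm:main}(i), the
first quantity is at most $L^2p\,\varepsilon/(n\lambda)$. By part (ii), the other
two are at most $2L^2r\varepsilon/(n\lambda)$. Both bounds are at most
$2\varepsilon/(\alpha\alpha'\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uncond}]
Let $J$ be the set of draws that repeat an earlier index, so that
$\E|J|\le r^2\sum_i\pi_i^2$. Give each draw in $J$ a fresh independent copy of its
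response, and let $\theta'$ be the resulting minimizer. The modified terms are
i.i.d., so Theorem~\ref{thm:main} applies to $\theta'$, with the stated equations.
By~\eqref{eq:pert},
\[
|\hat\theta-\theta'|^2\le2\sum_{t\in J}\big(|u_t^T\hat\theta|+|u_t^T\theta'|\big).
\]
For either estimator, deleting the $t$-th term moves the minimizer by at most one.
The resulting vector is independent of $u_t$, and by Lemma~\ref{lem:sample}(b) its
mean squared norm is at most $CKr$. Hence $\E\sum_t(u_t^T\hat\theta)^2\le CK^2r$,
and likewise for $\theta'$. Cauchy--Schwarz gives
\[
\E|\hat\theta-\theta'|^2\le CKr\Big(r\sum_i\pi_i^2\Big)^{1/2}.
\]
The left side is also at most $CKr$. This transfers (i) and (iii) to $\hat\theta$,
and (ii) follows from (i) as before.

For UNIF, LEV and SLEV, convexity and the bound $1/n\le\sum_ih_{ii}^2/p^2$ give
$r\sum_i\pi_i^2\le r\sum_ih_{ii}^2/p^2\le(r/p)\chi$. The proof of
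Corollary~\ref{cor:cond} then applies unchanged.
\end{proof}

\end{document}
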